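# A Sharp Logarithmic Law for Removing the Third Argument of a Quadratically Pinched Trifunction in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the relaxed monotonicity of a trifunction in a generalized mixed variational-like inequality can be traded for convexity of an antisymmetric function of two variables, and at what cost. Let $A:\mathbb R^d\to\mathbb R^d$, $d\ge2$, satisfy $m\|v-u\|^2\le\langle Av-Au,v-u\rangle\le M\|v-u\|^2$ on the whole space, with $m<M$. We seek an antisymmetric $H$ with $\nabla_1H(u,u)=Au$ whose curvature in the first variable lies in $[m-\delta_1,M+\delta_2]$. We prove that, up to absolute constants, the condition $\delta_1\delta_2\ge(M-m)^2\log^2d$ is necessary and sufficient for every such $A$ to admit one. No Lipschitz assumption is needed. As consequences, we determine the order of the best condition number of a saddle reformulation, and show that bounded curvature can be impossible in an infinite-dimensional Hilbert space. We also show that the dependence on the dimension disappears for two-sided bounds with any exponent $p>1$ other than $2$.

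## 1. Introduction

Unless another space is named, $X=\mathbb R^d$ carries the Euclidean norm and $C\subseteq X$ is nonempty, closed and convex. The generalized mixed variational-like inequality problem (GMVLIP) asks for $u\in C$ with

$$G(v,u;u)+b(u,v)-b(u,u)\ge0,\quad\forall v\in C.\tag{1}$$

Aldosary, Cholamjiak, Ali and Farid [1] study (1) and its Bregman resolvent. Their trifunction is convex in the first argument, antisymmetric in the first two, and generalized relaxed $\alpha$-monotone in the sense of Preda et al. [2]:

$$G(v,u;v)-G(v,u;u)\ge\alpha(u,v).\tag{2}$$

If $b\equiv0$ and $G(v,u;w)=\langle Aw,v-u\rangle$, then (1) is the classical variational inequality. With $\alpha$ a $p$-homogeneous function of $v-u$, $p>1$, condition (2) is then a case of the relaxed monotonicity of Fang and Huang [3]. All the monotonicity is carried by the third argument.

If instead $G(v,u;w)=H(v,u)$ ignores its third argument, as in Example 3 of [1], then the left side of (2) vanishes. For $b\equiv0$ the problem is a symmetric zero-sum game, and all the monotonicity comes from convexity of $H(\cdot,u)$.

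The two problems coincide when $\nabla_1H(u,u)=Au$. This suggests the following question.

*Suppose that the left side of (2) lies between $m\|v-u\|^2$ and $M\|v-u\|^2$. Can the third argument be removed so that $m$ and $M$ become bounds on the curvature of $H(\cdot,u)$? If not, how much is lost?*

Nothing is lost for gradients or for affine maps.

In 1985, Krauss [4] represented maximal monotone operators by antisymmetric saddle functions (see also [5]). That theorem gives convexity, but no upper bound on curvature.

In 2016, Armstrong and Mourrat [6, Theorem 2.9] showed that a $\lambda$-Lipschitz, $\lambda^{-1}$-strongly monotone map has a uniformly convex, self-dual $C^{1,1}$ representative. A partial Legendre transform then gives an $H$ with curvature in $[(2\lambda+1)^{-1},2\lambda+1]$. This is the closest quantitative result we know. It depends on the Lipschitz constant, which our hypothesis does not control. For example, the spiral $x\mapsto ix\log|x|$ on $\mathbb C$ satisfies our hypothesis with $M=-m=1/2$ and is not Lipschitz.

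In 2003, Kalton [7] proved that an $\varepsilon$-quasi-isometry of the unit ball of $\mathbb R^d$ is within $O(\varepsilon\log d)$ of an affine isometry. This is sharp by an example of Matoušková [8]. Distance from affine maps is, however, not by itself an obstruction in our problem. Direct sums of planar spirals are far from affine, yet the case $d=2$ of our theorem gives them functions $H$ with dimension-free bounds.

We answer the question, for maps defined on all of $\mathbb R^d$, by a product law. The losses $\delta_1$ and $\delta_2$ at the two ends of $[m,M]$ can be traded against each other, and the worst-case threshold is

$$\delta_1\delta_2\asymp(M-m)^2\log^2d.$$

Here $\asymp$ hides absolute constants and $\log$ is the natural logarithm.

The existence proof combines an infinitesimal form of Kalton's estimate with an insertion lemma of Ilmanen type [9, 10]. The obstruction uses the biconvex functions and zigzag martingales of Burkholder [11], and a logarithmic rotation modelled on the Kalton–Peck map [12]. Its qualitative precedent is Kalton's twisted Hilbert space without the UMD property [13]. We construct an explicit field that gains $\log n$ along a martingale of length $2n$, in a dimension that is only polynomial in $n$. No theorem of [1] is used.

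## 2. Preliminaries

The definitions in this section apply in any real Hilbert space. Put $\mu_A(v,u)=\langle Av-Au,v-u\rangle$.

**Definition 1.** A map $A:X\to X$ is *$[m,M]$-pinched* if
$$m\|v-u\|^2\le\mu_A(v,u)\le M\|v-u\|^2,\quad\forall u,v\in X.$$
The numbers $m$ and $M$ may have either sign.

A Lipschitz map on $\mathbb R^d$ is $[m,M]$-pinched if $m\|h\|^2\le\langle DA(x)h,h\rangle\le M\|h\|^2$ for almost every $x$ and all $h$. This follows by mollification.

**Definition 2.** A function $\phi$ has *curvature in $[m',M']$* if $\phi-\frac{m'}2\|\cdot\|^2$ is convex and $\phi-\frac{M'}2\|\cdot\|^2$ is concave. A *kernel* of $A$ is a function $H:X\times X\to\mathbb R$, differentiable in its first variable, such that
$$H(v,u)=-H(u,v),\qquad\nabla_1H(u,u)=Au.$$
The kernel has curvature in $[m',M']$ if every $H(\cdot,u)$ does.

*Remark 1.* Kernels can be added and multiplied by scalars. A gradient $\nabla\phi$ has the kernel $\phi(v)-\phi(u)$, and a skew matrix $N$ has the kernel $\langle Nu,v\rangle$. In particular, adding $tI$ to $A$ shifts both the pinching and the curvature intervals by $t$.

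If $A$ has a kernel with curvature in $[m',M']$, then $A$ is $[m',M']$-pinched. To see this, add the Taylor inequalities for $H(v,u)$ and $H(u,v)$.

For $0<\theta<1$, write
$$(S_{h,\theta}\phi)(x)=(1-\theta)\phi(x-\theta h)+\theta\phi(x+(1-\theta)h).$$

**Lemma 1** (see [14, Theorem 3.3.7]). *Let $\phi:\mathbb R^d\to\mathbb R$ and $\Gamma\ge0$. If $p>1$ and $|S_{h,\theta}\phi-\phi|\le\Gamma\theta(1-\theta)\|h\|^p$ for all $h,\theta$, then $\phi\in C^1$. If $\phi$ has curvature in $[-\Gamma,\Gamma]$, then $\nabla\phi$ is $\Gamma$-Lipschitz.*

**Lemma 2.** *Let $1<p\le2$, and let $A:\mathbb R^d\to\mathbb R^d$ satisfy $|\mu_A(v,u)|\le\|v-u\|^p$ for all $u,v$. Then $A$ is continuous, has at most quadratic growth, and satisfies*
$$\|A(x+h)+A(x-h)-2Ax\|\le8\|h\|^{p-1}.\tag{3}$$
*Consequently, $T_j(z,y)=2^{-j}(A(z+2^jy)-Az)$ satisfies*
$$\|T_{j+1}(z,y)-T_j(z,y)\|\le4\cdot2^{j(p-2)}\|y\|^{p-1}.\tag{4}$$

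*Proof.* For fixed $y$ we have $\langle Ax,x-y\rangle=O(1+\|x\|^2)$. Taking $y=0$ and the coordinate vectors, and subtracting, gives the growth bound.

If $x_k\to x$ and $Ax_k\to\xi$, then $|\langle\xi-Ax,x-y\rangle|\le2\|x-y\|^p$ for all $y$. Hence $\xi=Ax$, and $A$ is continuous.

Let $\zeta=\frac12(A(x+h)+A(x-h))-Ax$. Expanding the inner products gives
$$\langle\zeta,k\rangle=\tfrac12\sum_\pm\mu_A(x\pm h,x-k)-\tfrac12\sum_\pm\mu_A(x\pm h,x)-\mu_A(x,x-k).$$
If $\|k\|=\|h\|$, then $\frac12\sum_\pm\|k\pm h\|^p\le2\|h\|^p$, so the right side is at most $4\|h\|^p$. This proves (3). For (4), apply (3) with $x=z+2^jy$ and $h=2^jy$. □

**Definition 3.** A *zigzag pair* is the terminal value $(V,U)$ of a finite martingale in $X\times X$ that starts at a deterministic point $(v_0,0)$ and changes only one of its two components at each step.

**Lemma 3.** *Let $X$ be a Hilbert space and $A0=0$. If $A$ has a kernel with curvature in $[m',M']$, then every zigzag pair satisfies*
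$$\big(\mathbb E\langle AV,U\rangle\big)^2\le2(M'-m')\;\mathbb E\|U\|^2\;\mathbb E\langle AV-m'V,V\rangle.\tag{5}$$

*Proof.* The inner product is affine in each variable, so $\mathbb E\langle V,U\rangle=0$. By Remark 1 we may therefore assume $m'=0$.

The function $H(v,u)+\frac{M'}2\|u\|^2$ is then convex in each variable separately. Jensen's inequality at each step gives
$$\mathbb EH(V,U)+\tfrac{M'}2\mathbb E\|U\|^2\ge H(v_0,0)\ge\langle A0,v_0\rangle=0.$$
Convexity also gives $H(V,U)=-H(U,V)\le\langle AV,V-U\rangle$. Applying both inequalities to the zigzag pair $(V,tU)$, we obtain
$$t\,\mathbb E\langle AV,U\rangle\le\mathbb E\langle AV,V\rangle+\tfrac{M'}2t^2\,\mathbb E\|U\|^2,\quad\forall t\in\mathbb R.$$
The discriminant condition is (5). □

## 3. Existence of Antisymmetric Majorants and a Rotation Field

For a function $f$ on $X\times X$, put $f^T(v,u)=f(u,v)$. For $e=(h,k)$, put $e^T=(k,h)$. Given $q:X\times X\to[0,\infty]$, let $\mathcal C_q$ be the class of functions $f:X\times X\to\mathbb R$ such that
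$$f\le S_{e,\theta}f+\theta(1-\theta)q(e)\quad\text{for all }e\text{ and }\theta.$$
This class is closed under translations, convex combinations, addition of constants and finite-valued suprema.

The next proof uses the familiar principle that translation-invariant envelopes inherit semiconcavity (compare [15]).

**Lemma 4.** *If $f\in\mathcal C_q$ and $f+f^T\le0$, then there is an antisymmetric $H\in\mathcal C_q$ with $H\ge f$.*

*Proof.* Let $\bar f$ be the supremum of all members of $\mathcal C_q$ lying below $-f^T$. Then $\bar f\in\mathcal C_q$ and $f\le\bar f\le-f^T$. In particular $f\le-\bar f^T$.

Fix $e,\theta$ with $c=\theta(1-\theta)q(e)<\infty$. The function $S_{e^T,\theta}\bar f-c$ belongs to $\mathcal C_q$, and
$$S_{e^T,\theta}\bar f-c\le-(S_{e,\theta}f+c)^T\le-f^T.$$
By maximality, it lies below $\bar f$. Transposing gives $-\bar f^T\le S_{e,\theta}(-\bar f^T)+c$. Thus $-\bar f^T\in\mathcal C_q$, and $H=\frac12(\bar f-\bar f^T)$ has the required properties. □

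The following lemma is the infinitesimal counterpart of Kalton's theorem [7]. We give a direct proof.

**Lemma 5.** *Let $d\ge2$ and $m<M$, and let $A:\mathbb R^d\to\mathbb R^d$ be $[m,M]$-pinched. For every $z$ and $r>0$ there is a linear map $K$ with*
$$\|A(z+y)-Az-Ky\|\le22(M-m)\,r\log d,\qquad\|y\|\le r.$$

*Proof.* After translating, rescaling and subtracting a multiple of $I$, we may assume $z=0$, $r=1$ and $[m,M]=[-1,1]$. Let $\xi$ be a standard Gaussian vector and put $\bar Ay=\mathbb EA(y+\xi)$. This map is smooth by Lemma 2.

Set $Z(y,x)=A(x+y)-Ax-Ay+A0$. Applying (3) to the two diagonals of the parallelogram spanned by $x,y$ gives $\|Z(y,x)\|\le8(\|y\|+\|x\|)$. By (4), for $\|y\|\le1$ and every integer $j\ge0$,
$$\|Z(y,x)\|\le8j+2^{-j}\|Z(2^jy,x)\|\le8j+8+8\cdot2^{-j}\|x\|.$$
Take $x=\xi$ and $j=\lceil\frac12\log_2d\rceil$. Since $\mathbb E\|\xi\|\le\sqrt d$,
$$\|(\bar Ay-\bar A0)-(Ay-A0)\|\le4\log_2d+24.\tag{6}$$

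Let $\Sigma$ be the symmetric part of $D\bar A$, viewed as a bilinear form. The distributional derivative $\partial_h\langle A,h\rangle$ is bounded by $\|h\|^2$. The derivative of the Gaussian density in a direction $k$ has $L^1$ norm at most $\|k\|$. Hence the symmetric form $\partial_k\Sigma$ has norm at most $\|k\|$. The identity
$$\langle\partial_h^2\bar A,k\rangle=2\,\partial_h\Sigma[h,k]-\partial_k\Sigma[h,h]$$
now gives $\|\partial_h^2\bar A\|\le3\|h\|^2$.

Take $K=D\bar A(0)$. By (6) and Taylor's formula, the error is at most $4\log_2d+26\le44\log d$. □

We next construct the field behind the lower bound. It rotates the coordinate at each node of a binary tree, in a direction determined by which child subtree carries more mass. The tree has exponentially many nodes, but a threshold allows us to place them along almost orthogonal vectors in polynomial dimension.

**Lemma 6.** *For every integer $n\ge16$ there are a Euclidean space $E_n$ of dimension $96n^6$, a Lipschitz map $R_n:E_n\to E_n$ with $R_n0=0$, and a zigzag pair $(P,Q)$ such that:*

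*(i) $\langle R_nx,x\rangle=0$ for all $x$;*

*(ii) $|\langle DR_n(x)h,h\rangle|\le\|h^\perp\|^2$ for almost every $x$ and all $h$, where $h^\perp$ is the component of $h$ orthogonal to $x$;*

*(iii) $\|P\|=\|Q\|=1$ and $\langle R_nP,Q\rangle\ge\frac1{64}\log n$ at every outcome.*

*Proof.*

*Step 1. Almost orthogonal coordinates.* Let $\mathcal T$ be the set of words in the signs $+,-$ of length $0,\dots,n-1$. Split $\mathbb R^{48n^6}$ into $n$ orthogonal blocks of dimension $48n^5$, one for each length. Choose unit vectors $e_\nu$, $\nu\in\mathcal T$, each in the block of its length, with
$$|\langle e_\nu,e_{\nu'}\rangle|\le\frac1{4n^2},\qquad\nu\ne\nu'.$$
Such vectors exist. Indeed, by Hoeffding's inequality, independent normalized random sign vectors fail this condition with probability at most $4^n\exp(-3n/2)<1$.

Let $E_n=\mathbb C^{48n^6}$ with the real inner product $\operatorname{Re}\sum_jx_j\bar y_j$. Put $x_\nu=\sum_jx_j(e_\nu)_j\in\mathbb C$. If $J\subseteq\mathcal T$ has at most $4n^2$ elements, then the Gram matrix of $(e_\nu)_{\nu\in J}$ has norm at most $2$. Hence
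$$\sum_{\nu\in J}|h_\nu|^2\le2\|h\|^2,\qquad\Big\|\sum_{\nu\in J}c_\nu e_\nu\Big\|^2\le2\sum_{\nu\in J}|c_\nu|^2.\tag{7}$$

For $x\ne0$, put $\tau=\|x\|/n$ and $J(x)=\{\nu:|x_\nu|>\tau\}$. A subset of $J(x)$ with $2n^2+1$ elements would contradict (7) with $h=x$. Therefore (7) holds for $J=J(x)$.

*Step 2. Definition of the field.* For $x\neq0$, define
$$a_\nu=(|x_\nu|-\tau)_+,\qquad r_\nu=(a_\nu^2+r_{\nu+}^2+r_{\nu-}^2)^{1/2},$$
where $\nu\pm$ are the children of $\nu$, and $r_\nu=0$ for words of length $n$. Put
$$\pi_\nu=\log\max\{1,a_\nu/\tau\},\qquad\ell_\nu=\log\frac{a_\nu+r_{\nu+}}{a_\nu+r_{\nu-}}\quad(\text{when }a_\nu>0).$$
Let $w_\nu$ be the point of $[-\pi_\nu,\pi_\nu]$ nearest to $\ell_\nu$, with $w_\nu=0$ when $a_\nu=0$.

Each $w_\nu$ is locally Lipschitz on $E_n\setminus\{0\}$, positively homogeneous of degree $0$, and bounded by $\log n$. It vanishes when $a_\nu\le\tau$. Define
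$$W(x)y=\sum_\nu i\,w_\nu(x)\,y_\nu e_\nu,\qquad R_nx=\tfrac18W(x)x,\qquad R_n0=0.$$
Every $W(x)$ is skew, which proves (i).

*Step 3. The derivative.* By Rademacher's theorem, all the functions $a_\nu,r_\nu,\pi_\nu,w_\nu$ are differentiable at almost every $x$. Fix such an $x$ and a direction $h\perp x$, and denote derivatives in this direction by dots.

We have $\dot\tau=0$. Moreover $\dot a_\nu=0$ if $a_\nu=0$, because $a_\nu$ is then at a minimum, and $|\dot a_\nu|\le|h_\nu|$ otherwise. By (7), $\sum_\nu\dot a_\nu^2\le2\|h\|^2$.

The vector $\omega_\nu=(a_\nu,r_{\nu+},r_{\nu-})$ has length $r_\nu$. Put
$$D_\nu=\dot a_\nu^2+\dot r_{\nu+}^2+\dot r_{\nu-}^2-\dot r_\nu^2.$$
If $r_\nu>0$, this is the squared length of the component of $\dot\omega_\nu$ orthogonal to $\omega_\nu$. If $r_\nu=0$, it is zero. The sum over the tree telescopes, so
$$D_\nu\ge0,\qquad\sum_\nu D_\nu\le\sum_\nu\dot a_\nu^2\le2\|h\|^2.$$

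Suppose that $a_\nu>\tau$. As a function of $\omega_\nu$, the quantity $\ell_\nu$ is homogeneous of degree $0$, and its three partial derivatives are bounded by $1/a_\nu$. Hence $a_\nu^2\dot\ell_\nu^2\le3D_\nu$. We also have
$$a_\nu\dot\pi_\nu=\dot a_\nu,\qquad|\dot w_\nu|\le\max\{|\dot\ell_\nu|,|\dot\pi_\nu|\},\qquad|x_\nu|\le2a_\nu.$$
If instead $a_\nu\le\tau$, then $\pi_\nu=\dot\pi_\nu=0$, and so $\dot w_\nu=0$. Altogether,
$$\sum_\nu|x_\nu|^2\dot w_\nu^2\le4\sum_\nu(3D_\nu+\dot a_\nu^2)\le32\|h\|^2.$$
By (7), $\|\dot Wx\|\le8\|h\|$.

For a general direction $h$, homogeneity gives $DW(x)[h]=DW(x)[h^\perp]=:\dot W$. Thus
$$8\,DR_n(x)h=W(x)h+\dot Wx.$$
Since $W(x)$ and $\dot W$ are skew, $8\langle DR_n(x)h,h\rangle=\langle\dot Wx,h^\perp\rangle$. This proves (ii). By (7) we also have $\|W(x)\|\le2\log n$, so $R_n$ is Lipschitz with constant $1+\frac14\log n$.

*Step 4. The martingale.* Let $\sigma_1,\sigma_1',\dots,\sigma_n,\sigma_n'$ be independent fair signs. Put
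$$\nu_t=(\sigma_1\sigma_1',\dots,\sigma_{t-1}\sigma_{t-1}'),\qquad P=\frac1{\sqrt n}\sum_{t=1}^n\sigma_te_{\nu_t},\qquad Q=\frac i{\sqrt n}\sum_{t=1}^n\sigma_t'e_{\nu_t}.$$
Revealing the signs in the listed order shows that $(P,Q)$ is a zigzag pair starting at $(0,0)$. The vectors $e_{\nu_t}$ lie in different blocks, so $\|P\|=\|Q\|=1$.

At $x=P$ we have $\tau=1/n$. On the path, $a_{\nu_t}=n^{-1/2}-n^{-1}$. Off the path, $|P_\nu|\le1/(4n^{5/2})$, so $a_\nu=0$. Therefore
$$\pi_{\nu_t}=\log(\sqrt n-1),\qquad\ell_{\nu_t}=\sigma_t\sigma_t'\log(1+\sqrt{n-t}).$$
Since $\operatorname{Re}(iP_{\nu_t}\overline{Q_{\nu_t}})=\sigma_t\sigma_t'/n$, we get
$$\langle R_nP,Q\rangle=\frac1{8n}\sum_{t=1}^n\log\min\{\sqrt n-1,\,1+\sqrt{n-t}\}.$$
Every summand is nonnegative. There are at least $n/2$ indices with $t\le3n/4$, and for each of them the summand is at least $\frac14\log n$. This proves (iii). □

## 4. Main Result

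**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following properties. Let $d\ge2$, $m<M$, $\Delta=M-m$ and $\delta_1,\delta_2\ge0$.*

*(i) If $\delta_1\delta_2\ge c_2\Delta^2\log^2d$, then every $[m,M]$-pinched map $A:\mathbb R^d\to\mathbb R^d$ has a kernel $H$ with curvature in $[m-\delta_1,M+\delta_2]$. If $A$ is also $L$-Lipschitz, then $H$ can be chosen so that its full gradient is Lipschitz with constant*
$$L+2\max\{|m|,|M|\}+2\max\{\delta_1,\delta_2\}.$$

*(ii) There is a Lipschitz $[m,M]$-pinched map on $\mathbb R^d$ such that, whenever it has a kernel with curvature in $[m',M']$,*
$$(m-m')(M'-m')\ge2^{-22}\Delta^2\log^2d.\tag{8}$$

*(iii) If $\delta_1\delta_2<c_1\Delta^2\log^2d$, then some Lipschitz $[m,M]$-pinched map on $\mathbb R^d$ has no kernel with curvature in $[m-\delta_1,M+\delta_2]$.*

*Proof.* Steps 1–3 prove (i), Step 4 proves (ii), and Step 5 proves (iii).

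*Step 1. Linear approximations that vary slowly with the scale.* If $\delta_1\le\delta_2$, replace $A$ by $A-mI$. Otherwise, replace $A$ by $MI-A$ and exchange $\delta_1$ and $\delta_2$. By Remark 1, it suffices to treat a $[0,\Delta]$-pinched map with $0<\delta_1\le\delta_2$, and to obtain curvature in $[-\delta_1,\delta_2]$.

Put $\lambda=22\Delta\log d\ge\Delta$ and fix $z\in X$. For $j\in\mathbb Z$, let $K_j$ be given by Lemma 5 with $r=2^j$. Comparing two consecutive approximations on the smaller ball gives $\|K_{j+1}-K_j\|\le3\lambda$.

Fix a smooth function $\chi:[1,2]\to[0,1]$ that equals $0$ near $1$ and $1$ near $2$. Define
$$K(\rho)=K_j+\chi(2^{-j}\rho)(K_{j+1}-K_j),\qquad2^j\le\rho\le2^{j+1}.$$
Then $K$ is smooth on $(0,\infty)$ and $\|K(\rho)\|=O(1+|\log\rho|)$. With an absolute constant $\gamma_0$,
$$\rho\|K'(\rho)\|+\rho^2\|K''(\rho)\|\le\gamma_0\lambda.\tag{9}$$
Comparison with $K_{j+1}$ gives
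$$\|A(z+y)-Az-K(\rho)y\|\le5\lambda\rho,\qquad\|y\|\le\rho.\tag{10}$$

*Step 2. A minorant touching at $(z,z)$.* Let
$$\phi(x,y)=\langle K(\rho)y,x\rangle,\qquad\rho=(\|x\|^2+\|y\|^2)^{1/2},\qquad\phi(0,0)=0.$$
This function is $C^1$, has zero gradient at the origin, and is smooth elsewhere. Along a direction $e=(h,k)$ we have $|\dot\rho|\le\|e\|$ and $|\ddot\rho|\le\|e\|^2/\rho$, and
$$\partial_e^2\phi-2\langle Kk,h\rangle=2\dot\rho\big(\langle K'k,x\rangle+\langle K'y,h\rangle\big)+\big\langle(\dot\rho^2K''+\ddot\rho K')y,x\big\rangle.$$
By (9), the right side has absolute value at most $3\gamma_0\lambda\|e\|^2$.

Put $\varepsilon=\sqrt{\delta_1/\delta_2}\le1$ and $N(x,y)=\varepsilon\|x\|^2+\varepsilon^{-1}\|y\|^2$. For $v=z+x$ and $u=z+y$, define
$$f_z(v,u)=\langle Az,x-y\rangle+\varepsilon^{-1}\phi(\varepsilon x,y)-6\lambda N(x,y).$$
The radius in the middle term is $\rho=\sqrt{\varepsilon N(x,y)}$. It satisfies $\|y\|\le\rho$ and $\rho\|x\|\le N(x,y)$. By (10),
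$$\varepsilon^{-1}\phi(\varepsilon x,y)\le\langle Au-Az,x\rangle+5\lambda N(x,y).$$
Also $\mu_A(u,z)\le\Delta\|y\|^2\le\lambda N(x,y)$. Hence
$$f_z(v,u)\le\langle Az,x-y\rangle+\langle Au-Az,x\rangle-\mu_A(u,z)=\langle Au,v-u\rangle.\tag{11}$$

Set $\gamma_1=3\gamma_0+12$ and $c_2=(22\gamma_1)^2$. The hypothesis of (i) becomes $\gamma_1\lambda\le\sqrt{\delta_1\delta_2}$. Away from $(z,z)$ we therefore have
$$\partial_e^2f_z\ge2\langle Kk,h\rangle-\gamma_1\lambda N(h,k)\ge2\langle Kk,h\rangle-\delta_1\|h\|^2-\delta_2\|k\|^2.\tag{12}$$

*Step 3. The kernel.* Let $q(h,0)=\frac12\delta_1\|h\|^2$ and $q(0,k)=\frac12\delta_2\|k\|^2$, and let $q=\infty$ elsewhere. Since $f_z$ is $C^1$, (12) gives $f_z\in\mathcal C_q$.

By (11), the function $f=\sup_zf_z$ is finite, belongs to $\mathcal C_q$, and satisfies $f+f^T\le-\mu_A\le0$. Lemma 4 supplies an antisymmetric $H\in\mathcal C_q$ with $H\ge f$.

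The functions $H(\cdot,u)+\frac{\delta_1}2\|\cdot\|^2$ and $H(u,\cdot)+\frac{\delta_2}2\|\cdot\|^2$ are convex. By antisymmetry, $H(\cdot,u)$ has curvature in $[-\delta_1,\delta_2]$, and it is differentiable by Lemma 1. Finally, $H(\cdot,z)\ge f_z(\cdot,z)$, and both functions vanish at $z$. Their gradients there agree, so $\nabla_1H(z,z)=Az$.

Suppose now that the original map is $L$-Lipschitz, and put $m_*=\max\{|m|,|M|\}$. The reduced map is $(L+m_*)$-Lipschitz. By (10), $\|K(\rho)\|\le L+m_*+5\lambda$, and $5\lambda\le\delta_2$. Thus (12) gives
$$\partial_e^2f_z\ge-\Gamma\|e\|^2,\qquad\Gamma=L+m_*+2\delta_2.$$
We may then replace the infinite values of $q$ by $\frac12\Gamma\|e\|^2$. By antisymmetry, $H$ has curvature in $[-\Gamma,\Gamma]$ as a function on $X\times X$. Apply Lemma 1. Undoing the reduction adds at most $m_*$ to the Lipschitz constant, which completes (i).

*Step 4. The lower bound.* On $\mathbb R\times E_n$, define the Lipschitz map
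$$B(s,x)=\big(s-2\|x\|,\;x+R_nx\big).$$
For a direction $e=(h_0,h)$, write $h=h_1x/\|x\|+h^\perp$. Almost everywhere,
$$\langle DB\,e,e\rangle=(h_0-h_1)^2+\|h^\perp\|^2+\langle DR_n(x)h,h\rangle.$$
By Lemma 6 (ii), $B$ is $[0,2]$-pinched.

The zigzag pair $V=(1,P)$, $U=(0,Q)$ satisfies
$$\|V\|^2=2,\qquad\|U\|=1,\qquad\langle BV,V\rangle=0,\qquad\mathbb E\langle BV,U\rangle\ge\tfrac1{64}\log n.$$

Suppose that $d\ge97\cdot16^6$, and let $n\ge16$ be the largest integer with $97n^6\le d$. Then $d<97(n+1)^6\le n^8$. On $\mathbb R^d$, take $A=mI+\frac\Delta2(B\oplus0)$. Lemma 3 gives
$$\Big(\frac{\Delta\log n}{128}\Big)^2\le4(M'-m')(m-m').$$
Since $\log n\ge\frac18\log d$, this is (8).

If $2\le d<97\cdot16^6$, then $\log d<22$. Example 1 in Section 6, which uses only Lemma 3, gives the lower bound $\Delta^2/6912$. This implies (8), because $6912\cdot22^2<2^{22}$.

*Step 5. The product form.* Let $A$ be the map from (ii). The map $(m+M)I-A$ is also $[m,M]$-pinched. Suppose that both have kernels with curvature in $[m-\delta_1,M+\delta_2]$. By Remark 1, $A$ then also has a kernel with curvature in $[m-\delta_2,M+\delta_1]$.

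Let $\delta\le\delta'$ be the numbers $\delta_1,\delta_2$ in increasing order, and put $c=2^{-22}/3$. By (8),
$$\delta(\Delta+\delta+\delta')\ge3c\Delta^2\log^2d.$$
If $\delta'\ge\Delta$, this gives $\delta\delta'\ge c\Delta^2\log^2d$. Otherwise $\delta\ge c\Delta\log^2d$, and so $\delta\delta'\ge c^2\Delta^2\log^4d$. Thus (iii) holds with $c_1=(c\log2)^2$. □

## 5. Consequences

For a map $A$, let $\operatorname{cond}(A)$ be the infimum of $M'/m'$ over all kernels of $A$ with curvature in $[m',M']$, where $m'>0$. Let $\kappa^*(d,\kappa)$ be the supremum of $\operatorname{cond}(A)$ over all $[1,\kappa]$-pinched maps on $\mathbb R^d$.

**Corollary 1.** *For $d\ge2$ and $\kappa>1$,*
$$\kappa^*(d,\kappa)-1\asymp t+t^2,\qquad t=(\kappa-1)\log d.$$
*Equivalently, $\sqrt{\kappa^*(d,\kappa)}-1\asymp(\kappa-1)\log d$.*

*Proof.* For the upper bound, apply Theorem 1 (i) with $\delta_1=\frac12\min\{t,1\}$ and $\delta_2=2c_2\max\{t,t^2\}$. This gives
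$$\operatorname{cond}(A)-1\le2(\kappa-1+\delta_1+\delta_2)=O(t+t^2).$$

For the lower bound, take the map in Theorem 1 (ii) and put $k=M'/m'-1$. Then (8) reads $m'(1-m')k\ge2^{-22}t^2$. Hence $m'<1$ and $k\ge2^{-20}t^2$. By Remark 1 we have $M'\ge1$, so $1-m'\le k$. This gives $k\ge2^{-11}t$ as well. □

We now return to problem (1). For a differentiable convex function $g:X\to\mathbb R$, the Bregman resolvent of [1] assigns to $w$ the set of all $u\in C$ such that
$$F(v,u)+\langle\nabla g(u)-\nabla g(w),v-u\rangle\ge0,\quad\forall v\in C,$$
where $F(v,u)=G(v,u;u)+b(u,v)-b(u,u)$.

**Corollary 2.** *Let $d\ge2$, and let $G$ and $b$ be defined for all arguments in $\mathbb R^d$, with $G(v,u;w)=-G(u,v;w)$. Suppose that every $F(\cdot,u)$ has curvature in $[m_1,M_1]\subset[0,\infty)$, and that*
$$G(v,u;v)-G(v,u;u)+b(u,u)-b(u,v)-b(v,u)+b(v,v)$$
*always lies between $m_2\|v-u\|^2$ and $M_2\|v-u\|^2$. Put $m=m_1+m_2$ and $M=M_1+M_2$, and assume $0<m<M$. Then there is an antisymmetric $H$ whose curvature in the first variable lies in*
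$$\Big[\frac m2,\;M+\frac{2c_2(M-m)^2\log^2d}{m}\Big],$$
*such that replacing $(G,b)$ by $(H,0)$ preserves the solution set of (1) and the Bregman resolvent, for every $C$ and $g$.*

*Proof.* Put $Au=\nabla_1F(u,u)$. The expression in the hypothesis equals $-F(v,u)-F(u,v)$. Adding the Taylor inequalities for $F(v,u)$ and $F(u,v)$ shows that $A$ is $[m,M]$-pinched. Take $H$ from Theorem 1 (i) with $\delta_1=m/2$.

The convex functions $F(\cdot,u)$ and $H(\cdot,u)$ vanish at $u$ and have the same gradient there. After adding $\langle\xi,\cdot-u\rangle$, each is nonnegative on $C$ exactly when $\langle Au+\xi,v-u\rangle\ge0$ for all $v\in C$. Take $\xi=0$ and $\xi=\nabla g(u)-\nabla g(w)$. □

**Corollary 3.** *For any $m<M$, there is an $[m,M]$-pinched map on $\ell_2$, Lipschitz on bounded sets, that has no kernel with curvature in a bounded interval.*

*Proof.* Let $L_n$ be a Lipschitz constant of $R_n$. Choose a smooth $\chi_n:[0,\infty)\to[0,1]$ that vanishes on $[0,n]$, equals $1$ for large arguments, and satisfies $r|\chi_n'(r)|\le1/L_n$. Then $\widetilde R_nx=\chi_n(\|x\|)R_nx$ is $[-2,2]$-pinched.

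On the Hilbert sum of the spaces $E_n$, put
$$A=\frac{m+M}2I+\frac{M-m}4\bigoplus_{n\ge16}\widetilde R_n.$$
This map is $[m,M]$-pinched. Only finitely many summands are nonzero on any bounded set.

Apply (5) to $(rP,Q)$ in the block $E_n$, where $\chi_n(r)=1$. A kernel with curvature in $[m',M']$ would give
$$\Big(\frac{(M-m)\log n}{256}\Big)^2\le(M'-m')(m+M-2m')$$
for every $n$, which is impossible. □

*Remark 2.* Auxiliary variables and asymmetric games do not avoid the loss. Let $\Phi(x,y)$ be defined on a product of Euclidean spaces, with $\Phi(\cdot,y)$ and $-\Phi(x,\cdot)$ of curvature in $[m',M']$. Suppose that
$$A=T^*(\nabla_x\Phi,-\nabla_y\Phi)\circ T$$
for a linear isometric embedding $T=(T_1,T_2)$. Then $\Phi(T_1v,T_2u)-\Phi(T_1u,T_2v)$ is a kernel of $A$ with curvature in $[m',M']$. Thus (8) applies to every such representation, whatever its dimension.

The relaxed monotonicity of [3] and [1, Remark 3] allows every exponent $p>1$. Among two-sided bounds, the dimension matters only at $p=2$.

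**Theorem 2.** *Let $A:\mathbb R^d\to\mathbb R^d$ satisfy $|\mu_A(v,u)|\le\|v-u\|^p$ for all $u,v$. If $p>2$, then $A$ has a kernel of zero curvature. If $1<p<2$, then $A$ has a kernel with*
$$\|\nabla_1H(v,u)-\nabla_1H(v',u)\|\le\frac{240}{2-p}\|v-v'\|^{p-1},\quad\forall u,v,v'.$$

*Proof.* Dividing a segment into $n$ equal parts gives $|\mu_A(v,u)|\le n^{2-p}\|v-u\|^p$. For $p>2$ this forces $\mu_A=0$, and $\langle Au,v-u\rangle$ is a kernel.

Let $1<p<2$ and $\lambda=8/(2-p)$. By (4), the limit $K_zy=\lim_jT_j(z,y)$ exists, and
$$\|A(z+y)-Az-K_zy\|\le\lambda\|y\|^{p-1}.$$
By (3), $K_z$ preserves midpoints. It is locally bounded and vanishes at $0$, so it is linear.

For $v=z+x$ and $u=z+y$, put
$$f_z(v,u)=\langle Az,x-y\rangle+\langle K_zy,x\rangle-(\lambda+2)(\|x\|^p+\|y\|^p).$$
Each of $\|x\|\|y\|^{p-1}$, $\mu_A(u,z)$ and $\frac12\|x-y\|^p$ is at most $\|x\|^p+\|y\|^p$. The identity in (11) therefore gives
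$$f_z(v,u)\le\langle Au,v-u\rangle-\tfrac12\|v-u\|^p.$$
Hence $f=\sup_zf_z$ satisfies $f+f^T\le0$.

The gradient of $\|\cdot\|^p$ is $(p-1)$-Hölder with constant $p2^{2-p}\le4$. Thus $f\in\mathcal C_q$, where $q(h,0)=q(0,h)=\Gamma\|h\|^p$, $q=\infty$ elsewhere, and $\Gamma=4(\lambda+2)\le40/(2-p)$.

As in Step 3, Lemmas 4 and 1 give a kernel $H$ such that $\phi=H(\cdot,u)$ satisfies $|S_{h,\theta}\phi-\phi|\le\Gamma\theta(1-\theta)\|h\|^p$. Evaluating at $x+\theta h$, dividing by $\theta$ and letting $\theta\to0$, we obtain
$$|\phi(x+h)-\phi(x)-\langle\nabla\phi(x),h\rangle|\le\Gamma\|h\|^p.$$
Apply this to the pairs $(x,h+k)$, $(x,h)$ and $(x+h,k)$ with $\|k\|=\|h\|$. It follows that $\|\nabla\phi(x+h)-\nabla\phi(x)\|\le6\Gamma\|h\|^{p-1}$. □

## 6. Numerical Example

The following exact computation shows that a loss occurs already in the plane. It also supplies the small dimensions in Step 4 of Theorem 1.

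*Example 1.* On $\mathbb R^2$, let $l(x)=2x_1+\|x\|$ and
$$B_0x=\nabla\big(\tfrac12l_+^2\big)(x)-\frac{(x_2)_+}{\|x\|}(-x_2,x_1),\qquad B_00=0.$$
This map is Lipschitz. Let $\vartheta$ be the polar angle of $x$, and let $h_\vartheta$ be the angular component of $h$. Almost everywhere,
$$\langle DB_0(x)h,h\rangle=\mathbf 1_{\{l>0\}}\langle\nabla l,h\rangle^2+\Big((1+2\cos\vartheta)_+-\mathbf 1_{\{\sin\vartheta>0\}}\cos\vartheta\Big)h_\vartheta^2.$$
The coefficient of $h_\vartheta^2$ lies in $[0,3]$, and $\|\nabla l\|\le3$. Hence $B_0$ is $[0,12]$-pinched.

Put $e=(1,1)/\sqrt2$. Start at $V=(-1,0)$, $U=0$, and move $U$ to $\pm e$ with equal probabilities. If $U=e$, move $V$ to $(-1,\pm1)$ with equal probabilities. Table 1 lists the outcomes.

Table 1: The planar zigzag pair.

| Probability | $V$ | $U$ | $B_0V$ | $\langle B_0V,V\rangle$ | $\langle B_0V,U\rangle$ |
|---|---|---|---|---|---|
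| $1/2$ | $(-1,0)$ | $-e$ | $0$ | $0$ | $0$ |
| $1/4$ | $(-1,-1)$ | $e$ | $0$ | $0$ | $0$ |
| $1/4$ | $(-1,1)$ | $e$ | $e$ | $0$ | $1$ |

Thus $\mathbb E\langle B_0V,U\rangle=1/4$ and $\mathbb E\|V\|^2=3/2$. In any dimension $d\ge2$, the map $A=mI+\frac\Delta{12}(B_0\oplus0)$ is $[m,M]$-pinched. By Lemma 3, every kernel of $A$ with curvature in $[m',M']$ satisfies
$$(m-m')(M'-m')\ge\frac13\Big(\frac\Delta{48}\Big)^2=\frac{\Delta^2}{6912}.$$

## 7. Conclusion

For data with two-sided quadratic bounds on all of $\mathbb R^d$, the third argument of the trifunction can be removed at a cost that depends only on those bounds and on the dimension. In the worst case, the product of the two curvature losses has exact order $(M-m)^2\log^2d$. The logarithm is specific to the exponent $2$, and it rules out a general bounded-curvature theorem in $\ell_2$. We have not optimized the absolute constants, and we make no claim for non-Euclidean norms or for data given only on a proper convex subset.
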